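# Convergence Does Not Bound the BFGS Metric in Proximal Quasi-Newton Methods Based on Model Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia's model-based proximal quasi-Newton method takes its variable metric from a continuous matrix generator, so the metric is bounded once the iterates converge. We ask whether this survives when the metric is built from BFGS matrices $B_k$, and whether the regularity of the objective decides the matter. Both answers are negative. On a convex semialgebraic problem in the plane, every infinite run converges with finite length while $\|B_k\|$ grows linearly. The classical bound $\|B_k\|\le\|B_0\|+Lk$ is asymptotically attained, constant included, even for a strongly convex quadratic objective. Linear growth also occurs for ordinary unit-step BFGS on a strongly convex function with Lipschitz gradient. On the positive side, the metric is bounded if the linearized part of the objective has a Lipschitz Hessian that is positive definite along an identifiable manifold.

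## 1 Introduction

This manuscript concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x):=h(x)+q(x),\tag{P}$$

where $h$ is convex with $L$-Lipschitz gradient, and $q$ is proper, convex and lower semicontinuous. Its usual model function at $\bar x$ is

$$f_{\bar x}(x):=h(\bar x)+\langle\nabla h(\bar x),x-\bar x\rangle+q(x).$$

Jia [9] minimizes such models, and more general ones, with a proximal term in a variable metric $H_k$. The metric is $H_k=H(x^k)$ for a continuous generator $H$, and no upper bound on it is assumed. The Kurdyka–Łojasiewicz (KL) property gives convergence of the iterates, and boundedness of $(H_k)$ follows. Jia argues from this that boundedness should be a consequence of convergence and of the regularity of the objective, and proposes to establish it for specific quasi-Newton methods [9, Sections 2 and 7].

A quasi-Newton matrix, however, depends on the whole past of the run. This leads to our question.

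> *If the generator is replaced by the BFGS update, does convergence still bound the metric? Is this decided by the objective, or by the model function?*

Positive answers are classical when $q=0$ and $h$ is strongly convex with Lipschitz Hessian. The BFGS matrices are then bounded [2, 14], and with unit steps they converge [7]. If the update is applied to a function with discontinuous gradient, the matrices are observed to blow up [11]. Problem (P) lies between these cases, since the update only sees the Lipschitz map $\nabla h$. That singular summands need care was already recognized by Griewank [8], who damps the partitioned BFGS update for this reason.

The general estimate available for (P) is

$$\|B_k\|\le\|B_0\|+Lk,\tag{1.1}$$

see [3, Section 8.4]. Linear growth is what Powell's trust-region theory tolerates [15], and it motivates recent complexity analyses with unbounded Hessian approximations [4, 10]. The worst-case examples of those analyses prescribe the matrices instead of producing them by an update. Whether (1.1) is attained is recorded as unclear in [9, Section 2], and we know of no earlier run that attains it.

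## 2 Contributions

**Linear growth under the KL property.** For every rational $\theta\in(\frac12,1)$ we give a convex semialgebraic problem with KL exponent $\theta$ on which every infinite run converges and has a linearly growing metric (Theorem 4.5). This holds for all parameters admitted in [9] and all initial matrices. For a constant trial stepsize,

$$\lim_{k\to\infty}\frac{\|B_k\|}{Lk}=\frac{2\theta-1}{\theta^2}.$$

No continuous generator can produce these metrics.

**Sharpness of (1.1).** The limit above equals $1$ for the unshifted BFGS metric on a problem with an entropy-type constraint, from every feasible starting point off one line (Theorem 4.6). It also equals $1$ for a run on a strongly convex quadratic, with the numerical parameters of [9] (Theorem 5.1). Linear growth is possible even for $q=0$, unit steps and a condition number close to $1$ (Theorem 5.3).

**The role of the model function.** The objective $\frac12\|x\|^2$ has bounded metrics for one model and admits unbounded ones for another (Section 5.1). We prove boundedness under a condition on $h$ along an identifiable manifold, which allows $\nabla^2h$ to be singular (Theorem 4.2).

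## 3 Preliminaries

We use the Euclidean and spectral norms and write $\|s\|_A^2:=\langle As,s\rangle$. The indicator function and the boundary of a set $C$ are $\iota_C$ and $\operatorname{bd}C$. For eventually positive sequences, $\alpha_k\sim\beta_k$ means $\alpha_k/\beta_k\to1$, and $\alpha_k\asymp\beta_k$ means that this ratio eventually lies between two positive constants.

**Definition 3.1.** Let $x^*$ minimize $f$.

(a) The function $f$ has *KL exponent* $\theta$ at $x^*$ if there is $c>0$ with $\operatorname{dist}(0,\partial f(x))\ge c\,(f(x)-f(x^*))^\theta$ whenever $(x,f(x))$ is close to $(x^*,f(x^*))$.

(b) A $C^2$ submanifold $M\ni x^*$ is *identifiable* [5] if $z^j\to x^*$ and $\operatorname{dist}(0,\partial f(z^j))\to0$ imply $z^j\in M$ for large $j$. The choice $M=\mathbb R^n$ always qualifies.

For a symmetric $B\succ0$ and $\langle y,s\rangle>0$, the BFGS update is

$$B^+:=B-\frac{Bss^TB}{\|s\|_B^2}+\frac{yy^T}{\langle y,s\rangle}.\tag{3.1}$$

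It satisfies $B^+\succ0$ and $\det B^+=\det B\cdot\langle y,s\rangle/\|s\|_B^2$, see [2]. The next lemma goes back to Fletcher [6].

**Lemma 3.2.** *Let $A\succ0$, $y=As$ and $\eta\ge1$. If $\eta^{-1}A\preceq B\preceq\eta A$, then $\eta^{-1}A\preceq B^+\preceq\eta A$.*

*Proof.* We have $\|z\|_{B^+}^2=\min_t\|z-ts\|_B^2+\langle As,z\rangle^2/\|s\|_A^2$. The right-hand side with $A$ in place of $B$ equals $\|z\|_A^2$. Compare the two expressions term by term. ∎

Most of our examples rest on an exact formula for the update when $\nabla^2h=e_2e_2^T$ on $\mathbb R^2$. For $p\in\mathbb R$ and $K>0$, put

$$B(p,K):=\frac1K\begin{pmatrix}1&-p\\-p&p^2\end{pmatrix}+e_2e_2^T.$$

**Lemma 3.3.** *Let $s=-(a,b)$ and $y=-(0,b)$ with $b\ne0$, and set $p^+:=a/b$. For every $B\succ0$ there is $K^+>0$ with $B^+=B(p^+,K^+)$. If $B=B(p,K)$, then $K^+=K+(p^+-p)^2$.*

*Proof.* The last term of (3.1) is $e_2e_2^T$. The first two terms form a positive semidefinite matrix of rank one that annihilates $(p^+,1)$. This proves the first claim. The second follows from the determinant formula, because $\det B(p,K)=1/K$, $\langle y,s\rangle=b^2$ and $\|s\|_B^2=b^2(1+(p^+-p)^2/K)$. ∎

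The norm of $B(p,K)$ lies between its last diagonal entry and its trace. Along a sequence of such updates we therefore have

$$\|B_k\|=\frac{p_k^2}{K_k}+O(1),\qquad K_k=K_1+\sum_{j=1}^{k-1}(p_{j+1}-p_j)^2.\tag{3.2}$$

Thus the metric becomes large when the steps turn toward the kernel of $\nabla^2h$ in many comparable increments of $p_k$.

## 4 Algorithm and Convergence Analysis

### 4.1 Algorithm

The following is the method of [9] with the generator replaced by (3.1).

**Algorithm 1 (Model proximal BFGS method).**

*Require:* $\tau>1$, $\mu\ge0$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$, $\delta\in(0,2)$, $x^0\in\operatorname{dom}f$, $B_0\succ0$.

For $k=0,1,\dots$, as long as $0\notin\partial f(x^k)$:

1. Choose $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$ and set $H_k:=B_k+\mu\operatorname{Id}$.
2. For $i=0,1,\dots$, put $\gamma_{k,i}:=\tau^{i+1}\gamma_k^0$ and let the trial step $s$ minimize $f_{x^k}(x^k+s)+\frac{\gamma_{k,i}}2\|s\|_{H_k}^2$, until
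$$|f(x^k+s)-f_{x^k}(x^k+s)|\le\delta\frac{\gamma_{k,i}}2\|s\|_{H_k}^2.\tag{4.1}$$
3. Call the accepted values $s^k$ and $\gamma_k$. Set $x^{k+1}:=x^k+s^k$ and $y^k:=\nabla h(x^{k+1})-\nabla h(x^k)$.
4. If $\langle y^k,s^k\rangle>0$, obtain $B_{k+1}$ from (3.1). Otherwise set $B_{k+1}:=B_k$.

The ranges in [9] are $\mu>0$ and $\delta<\frac12$, and the experiments there enforce $H_k\succeq\mu\operatorname{Id}$ by the same shift. Our wider ranges also cover ordinary BFGS. We say that the *trial stepsize is constant* if $\gamma:=\tau\gamma_k^0$ does not depend on $k$.

**Lemma 4.1.** *The following hold.*

(a) *Every trial step $s$ is nonzero and satisfies $f_{x^k}(x^k+s)\le f(x^k)-\gamma_{k,i}\|s\|_{H_k}^2$.*

(b) *The inner loop is finite. If $\mu>0$, then $(\gamma_k)$ is bounded.*

(c) *We have $f(x^{k+1})\le f(x^k)-(1-\frac\delta2)\gamma_k\|s^k\|_{H_k}^2$ and $y^k-\gamma_kH_ks^k\in\partial f(x^{k+1})$.*

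(d) *We have $\|y^k\|^2\le L\langle y^k,s^k\rangle$, so each update increases $\|B_k\|$ by at most $L$.*

*Proof.* The optimality condition is $-\gamma_{k,i}H_ks\in\partial f_{x^k}(x^k+s)$. Together with convexity and $0\notin\partial f(x^k)$ it gives (a), and with (4.1) it gives (c). The model error is at most $\frac L2\|s\|^2$, so (4.1) holds once $\delta\gamma_{k,i}\lambda_{\min}(H_k)\ge L$. This proves (b). Part (d) is the cocoercivity of $\nabla h$ combined with (3.1). ∎

### 4.2 Convergence with Bounded Metrics

We begin with a setting in which the expectation of [9] is correct. Its curvature hypothesis is known as restricted injectivity [12]. The proof uses the trace argument of [2, 14] and the augmentation of a Hessian by constraint gradients, which is familiar from constrained secant methods [16].

**Theorem 4.2.** *Let $\mu>0$, let $x^*$ minimize $f$, and let $M$ be an identifiable manifold at $x^*$. Suppose that $\nabla^2h$ exists and is Lipschitz near $x^*$, and that $\nabla^2h(x^*)$ is positive definite on the tangent space $T$ of $M$ at $x^*$. Then every infinite run converges R-linearly to $x^*$, and $(B_k)$ and $(B_k^{-1})$ are bounded.*

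*Proof.* Put $f^*:=f(x^*)$ and $\Delta_k:=f(x^k)-f^*$.

*Step 1: a KL inequality.* Since $-\nabla h(x^*)\in\partial q(x^*)$, there is $\sigma>0$ such that

$$f(x)-f^*\ge h(x)-h(x^*)-\langle\nabla h(x^*),x-x^*\rangle\ge\sigma\|x-x^*\|^2\tag{4.2}$$

for $x\in M$ near $x^*$. Minimizers near $x^*$ belong to $M$. Hence $x^*$ is the only minimizer, and the sublevel sets of $f$ are compact. We claim that for some $c>0$,

$$f(x)-f^*\le c\operatorname{dist}(0,\partial f(x))^2\quad\text{whenever }f(x)\le f(x^0).\tag{4.3}$$

Otherwise there are $z^j$ in this sublevel set and $w^j\in\partial f(z^j)$ with

$$j\|w^j\|^2<f(z^j)-f^*\le\|w^j\|\,\|z^j-x^*\|.$$

Then $w^j\to0$ and $z^j\to x^*$, so $z^j\in M$ for large $j$. Now (4.2) gives $f(z^j)-f^*\le\|w^j\|^2/\sigma$, a contradiction.

*Step 2: identification.* Fix $R>0$. If $\|B_ks^k\|\le R\|s^k\|$, then Lemma 4.1 and (4.3) give $\Delta_{k+1}\le C\|s^k\|^2\le C'(\Delta_k-\Delta_{k+1})$. Such an iteration reduces $\Delta_k$ by a fixed factor below $1$.

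Let $N_k$ count the updates performed before iteration $k$. We take traces in (3.1) and use $\|Bs\|^2/\|s\|_B^2\ge\|Bs\|/\|s\|$. This shows that the sum of $\|B_js^j\|/\|s^j\|$ over these updates is at most $\operatorname{tr}B_0+LN_k$. At least half of them therefore satisfy the preceding condition with $R=2(\operatorname{tr}B_0+L)$. Hence

$$\Delta_k\le\Delta_0\rho^{N_k}\quad\text{for some }\rho\in(0,1).\tag{4.4}$$

By Lemma 4.1, $s^k\to0$, $\|s^k\|^2=O(\Delta_k)$ and

$$\operatorname{dist}(0,\partial f(x^{k+1}))=O\big((1+N_k)\|s^k\|\big).$$

The right-hand side tends to zero if $(N_k)$ is bounded, and by (4.4) also if it is not. Thus $x^k\to x^*$ by (4.3), and $x^k\in M$ for large $k$.

*Step 3: boundedness.* Near $x^*$ write $M=\{G=0\}$, where $G$ is $C^2$ and $\ker DG(x^*)=T$. For large $k$ set

$$J_k:=\int_0^1DG(x^k+ts^k)\,dt,\qquad A_k:=\int_0^1\nabla^2h(x^k+ts^k)\,dt+J_k^TJ_k.$$

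Since $J_ks^k=G(x^{k+1})-G(x^k)=0$, we have $y^k=A_ks^k$. Moreover,

$$A_k\to\nabla^2h(x^*)+DG(x^*)^TDG(x^*)\succ0.$$

So eventually no update is skipped. By (4.4), the convergence is R-linear and $\sum_k\|s^k\|<\infty$.

We also have $\|A_{k+1}-A_k\|=O(\|s^k\|+\|s^{k+1}\|)$. Hence $(1+\varepsilon_k)^{-1}A_{k+1}\preceq A_k\preceq(1+\varepsilon_k)A_{k+1}$ with a summable sequence $\varepsilon_k\ge0$. Lemma 3.2 gives $\eta_k^{-1}A_k\preceq B_k\preceq\eta_kA_k$ for large $k$, where $\eta_{k+1}=(1+\varepsilon_k)\eta_k$ is bounded. ∎

### 4.3 Convergence with Unbounded Metrics

We now drop the curvature hypothesis. Write $x=(u,v)\in\mathbb R^2$. Let $\phi:\mathbb R\to\mathbb R$ be even, strictly convex and $C^1$ with $\phi(0)=0$, let $\beta\ge0$, and take

$$h(u,v):=\beta v+\tfrac12v^2,\qquad q:=\iota_C,\qquad C:=\{(u,v)\mid v\ge\phi(u)\}.\tag{4.5}$$

Here $L=1$, and the origin is the only minimizer.

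Write $x^k=(u_k,v_k)$ and $s^k=-(a_k,b_k)$. By Lemma 4.1(a), every trial step $-(a,b)$ has $b>0$. Hence $B_k=B(p_k,K_k)$ with $p_k=a_{k-1}/b_{k-1}$ for $k\ge1$. The model error is $b^2/2$, and $B_k\succeq e_2e_2^T$. So (4.1) holds for $k\ge1$ whenever $\delta\gamma_{k,i}\ge1$, and $(\gamma_k)$ is bounded even if $\mu=0$.

For $k\ge1$, the optimality conditions of a trial step are

$$\begin{aligned}\gamma_{k,i}\Big(\frac{a-p_kb}{K_k}+\mu a\Big)&=\lambda\phi'(u_k-a),\\ \gamma_{k,i}\Big((1+\mu)b-p_k\frac{a-p_kb}{K_k}\Big)&=\beta+v_k-\lambda.\end{aligned}\tag{4.6}$$

The multiplier $\lambda\ge0$ vanishes if the trial point is interior to $C$. The next two lemmas show that a run reaches the boundary and then follows it.

**Lemma 4.3.** *Suppose that* (i) *$\beta>0$ and the run is infinite, or* (ii) *$B_0=\operatorname{Id}$ and $u_0\ne0$. Then $x^{k_0}\in\operatorname{bd}C\setminus\{0\}$ for some $k_0\ge1$.*

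*Proof.* Suppose that all $x^k$ with $k\ge1$ are interior. Then (4.6) gives $p_{k+1}=p_k/(1+\mu K_k)$, so $(H_k)$ is bounded by (3.2). Consequently,

$$b_k=\gamma_k^{-1}(\beta+v_k)\langle H_k^{-1}e_2,e_2\rangle\ge c(\beta+v_k)$$

with $c>0$. Since $\sum_kb_k\le v_0$, this forces $\beta=0$ and $x^k\to0$. An infinite run never visits the origin, so case (i) follows.

In case (ii) we have $B_0=B(0,1)$, and (4.6) also holds for $k=0$. As long as $x^1,\dots,x^k$ are interior, it gives $p_k=0$ and $u_k=u_0$. Hence the boundary is reached. If it were first reached at the origin, the first equation of (4.6) would give $a=0$, whereas $a=u_0$. ∎

By reflection we may assume $u_{k_0}>0$. Put $w_k:=\phi'(u_k)$.

**Lemma 4.4.** *Let $k_0\ge1$, $x^{k_0}\in\operatorname{bd}C$ and $u_{k_0}>0$. For every $k\ge k_0$, each trial point lies on $\operatorname{bd}C$ and has first coordinate in $(0,u_k)$. The run is infinite and has finite length. For $k>k_0$,*

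$$1/w_{k-1}<p_k<1/w_k,\tag{4.7}$$

$$\gamma_k\Big(\mu a_k+(1+\mu)b_kw_{k+1}+\frac{(a_k-p_kb_k)(1-p_kw_{k+1})}{K_k}\Big)=(\beta+v_k)w_{k+1}.\tag{4.8}$$

*Proof.* Suppose that $k\ge1$, $x^k\in\operatorname{bd}C$ and $u_k>0$. Since $x^{k-1}\in C$, convexity gives $b_{k-1}\ge w_ka_{k-1}$, that is, $p_kw_k\le1$.

Let $-(a,b)$ be a trial step. Feasibility gives $0<b\le\phi(u_k)-\phi(u_k-a)$. Hence $a>0$, and $b<w_ka$ by strict convexity. It follows that $p_kb\le b/w_k<a$. The left-hand side of the first equation in (4.6) is thus positive. Therefore $\lambda>0$ and $u_k-a>0$, and the first assertion follows by induction.

Both coordinates are now positive and decreasing, so the run is infinite and has finite length. For $k>k_0$, the number $1/p_k$ is the slope of the chord of $\phi$ over $[u_k,u_{k-1}]$, which gives (4.7). Eliminating $\lambda$ from (4.6) gives (4.8). ∎

The following is our main result.

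**Theorem 4.5.** *Let $\mu>0$ and $m>2$, and take $\beta=1$ and $\phi(u)=|u|^m$ in (4.5). The least KL exponent of $f$ at the origin is $\theta=1-1/m$. For any $x^0$ and $B_0$, every infinite run converges to the origin with finite length and satisfies $\|B_k\|\asymp k$. If the trial stepsize is constant, then*

$$\lim_{k\to\infty}\frac{\|B_k\|}{k}=\frac{2\theta-1}{\theta^2}.$$

*For $B_0=\operatorname{Id}$, the run is infinite whenever $u_0\ne0$.*

*Proof.* Near the origin, $c\|x\|^m\le f(x)\le\|x\|\operatorname{dist}(0,\partial f(x))$ with $c>0$, which gives the exponent $\theta$. On $\operatorname{bd}C$ we have $f\sim|u|^m$ and $\operatorname{dist}(0,\partial f)\le(1+v)m|u|^{m-1}$, so no smaller exponent works.

Lemmas 4.3 and 4.4 give the finite length and the last assertion. For $k>k_0$, equation (4.8) reads

$$\gamma_ka_k(\mu+\varepsilon_k)=(1+v_k)w_{k+1},$$

where, by (4.7) and $b_k=a_k/p_{k+1}$,

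$$0\le\varepsilon_k\le(1+\mu)w_k^2+\frac1{K_1}\Big(1-\frac{w_{k+1}}{w_{k-1}}\Big).$$

The sequences $(\varepsilon_k)$ and $(\gamma_k)$ are bounded, and $a_k\to0$. Hence $w_k\to0$ and $x^k\to0$. Next, $a_k=O(u_{k+1}^{m-1})$ and $m>2$ give $u_k/u_{k+1}\to1$, so $\varepsilon_k\to0$. We obtain

$$a_k\sim\frac{m}{\mu\gamma_k}u_k^{m-1},\qquad u_{k+1}^{2-m}-u_k^{2-m}\sim\frac{m(m-2)}{\mu\gamma_k},\qquad p_k\sim\frac{u_k^{1-m}}m.\tag{4.9}$$

By the mean value theorem for divided differences, there is $\xi_k\in(u_{k+1},u_{k-1})$ with $1/p_k-1/p_{k+1}=\frac12(a_{k-1}+a_k)\phi''(\xi_k)$. Therefore

$$\frac{p_{k+1}-p_k}{p_k}\sim(m-1)\frac{a_{k-1}+a_k}{2u_k}.\tag{4.10}$$

Put $\alpha:=(m-1)/(m-2)>1$. Since $\gamma_k\asymp1$, summation in (4.9) gives $u_k^{2-m}\asymp k$. Hence $a_k/u_k\asymp1/k$ and $p_k\asymp k^\alpha$. By (4.10), $p_{k+1}-p_k\asymp k^{\alpha-1}$. Now (3.2) yields $K_k\asymp k^{2\alpha-1}$ and $\|B_k\|\asymp k$.

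Finally, let the trial stepsize be constant. For $k\ge k_0$, every trial step has $0<b<w_ka$ and $\|s\|_{H_k}^2\ge\mu a^2$. Since $w_k\to0$, the first trial is eventually accepted, so $\gamma_k=\gamma$ for large $k$. The same computation now gives, for some $c>0$,

$$\frac{a_k}{u_k}\sim\frac1{(m-2)k},\qquad p_k\sim ck^\alpha,\qquad p_{k+1}-p_k\sim c\alpha k^{\alpha-1},\qquad K_k\sim\frac{c^2\alpha^2}{2\alpha-1}k^{2\alpha-1}.$$

By (3.2), $\|B_k\|/k$ tends to

$$\frac{2\alpha-1}{\alpha^2}=\frac{m(m-2)}{(m-1)^2}=\frac{2\theta-1}{\theta^2}.\qquad∎$$

For rational $m$ the problem is semialgebraic. The curve $\operatorname{bd}C$ is an identifiable manifold, so the only hypothesis of Theorem 4.2 that fails is positive definiteness on $T$.

The shift $\mu>0$ makes these runs sublinear. The next result shows that neither the shift nor slow convergence is needed. Let

$$\psi(v):=v\ln(2+1/v)\quad(v>0),\qquad\psi(0):=0.$$

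Then $\psi'>\ln2$, $\psi''(v)=-1/(v(2v+1)^2)$, and $\psi'(v)=\ln(1/v)-1+o(1)$ as $v\downarrow0$. Thus $\phi(u):=\psi^{-1}(|u|)$ is admissible in (4.5). The resulting $f$ is definable in the real exponential field, so it has the KL property [1].

**Theorem 4.6.** *Take this $\phi$ and $\beta=0$ in (4.5). Let $\mu=0$ and $B_0=\operatorname{Id}$, and let the trial stepsize be constant with $\gamma>1$ and $\delta\gamma\ge1$. From every $x^0\in C$ with $u_0\ne0$, the run converges R-linearly to the origin and $\|B_k\|/k\to1$.*

*Proof.* Lemmas 4.3 and 4.4 apply, and $\gamma_k=\gamma$ throughout. For $k>k_0$ we have $1/w_k=\psi'(v_k)$, and (4.8) becomes

$$v_k=\gamma b_k(1+\varepsilon_k),\qquad\varepsilon_k:=\frac{(p_{k+1}-p_k)(\psi'(v_{k+1})-p_k)}{K_k}.$$

By (4.7), $\varepsilon_k\ge0$. Hence $\ln(v_k/v_{k+1})\le\ell:=\ln\frac{\gamma}{\gamma-1}$. For $k>k_0+1$, both factors in the numerator of $\varepsilon_k$ are at most

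$$\psi'(v_{k+1})-\psi'(v_{k-1})\le\ln(v_{k-1}/v_{k+1})\le2\ell.$$

Thus $\varepsilon_k\le4\ell^2/K_k$ is bounded, and $v_k$ decreases geometrically. It follows that $x^k=(\psi(v_k),v_k)\to0$ R-linearly.

Moreover, $p_k>\psi'(v_{k-1})\ge ck$ for large $k$ and some $c>0$. The Cauchy–Schwarz inequality in (3.2) gives $K_k\ge(p_k-p_1)^2/k\to\infty$. Hence $\varepsilon_k\to0$ and $b_k/v_k\to1/\gamma$. Consequently,

$$p_{k+1}=\int_0^1\psi'(v_k-tb_k)\,dt=\ln\frac1{v_k}-1-\int_0^1\ln\Big(1-\frac t\gamma\Big)dt+o(1).$$

This shows $p_{k+1}-p_k\to\ell$. So $p_k\sim\ell k$ and $K_k\sim\ell^2k$, and (3.2) completes the proof. ∎

## 5 Examples

We now examine three standard classes of problems.

### 5.1 Quadratic objectives

The first class has no constraint and no degeneracy in $f$. In contrast to Section 4.3, the initial data are specially chosen.

**Theorem 5.1.** *Let $h(u,v)=\frac12v^2$ and $q(u,v)=\frac\kappa2u^2$ with $\kappa>0$. Let the trial stepsize be constant with $\delta\gamma\ge1$, and suppose that*

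$$\bar c:=1-\frac1\gamma+\mu\Big(1-\frac1\kappa\Big)\in(0,2).$$

*Then there are $x^0$ and $B_0$ for which $x^k\to0$ R-linearly and $\|B_k\|/k\to\bar c(2-\bar c)$.*

*Proof.* Let $I\subset(0,2)$ be a nondegenerate compact interval centered at $\bar c$. Fix $K_0=1$ and $p_0\ge1$. For a sequence $(c_k)\in I^{\mathbb N}$, define

$$p_{k+1}:=p_k+\frac{c_kK_k}{p_k},\qquad K_{k+1}:=K_k+(p_{k+1}-p_k)^2,\qquad\nu_k:=\frac{p_k^2}{K_k}.$$

Then $p_{k+1}/p_k=1+c_k/\nu_k$, and

$$\nu_{k+1}-\nu_k=\frac{\nu_kc_k(2-c_k)+c_k^2}{\nu_k+c_k^2}\ge c_k(2-c_k).\tag{5.1}$$

In particular, $\nu_k$ increases from $p_0^2$ to infinity. Define further

$$r_k:=\frac\gamma\kappa\Big(\frac{c_k}{p_k}+\mu p_{k+1}\Big),\qquad\rho_k:=\frac{r_k}{p_{k+2}+r_{k+1}},\qquad b_0:=1,\quad b_{k+1}:=\rho_kb_k,$$

$$u_k:=b_k(p_{k+1}+r_k),\qquad v_k:=\gamma b_k(1+\mu-c_k).$$

With $B_k=B(p_k,K_k)$ and $s^k=-b_k(p_{k+1},1)$, direct multiplication gives

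$$-\gamma H_ks^k=\big(\kappa(u_k-b_kp_{k+1}),\,v_k\big).$$

This is the optimality condition of the first subproblem at $x^k=(u_k,v_k)\ne0$. The step is accepted because $\delta\gamma\ge1$ and $B_k\succeq e_2e_2^T$. By Lemma 3.3, the updated matrix is $B(p_{k+1},K_{k+1})$. The identity $u_{k+1}=u_k-b_kp_{k+1}$ holds by the choice of $\rho_k$. So we have a run of Algorithm 1 provided that $v_{k+1}=v_k-b_k$, which means

$$c_k=\Phi_k:=1+\mu-\frac1\gamma-\rho_k(1+\mu-c_{k+1})\qquad\text{for all }k.\tag{5.2}$$

Put $\rho:=\gamma\mu/(\kappa+\gamma\mu)<1$. Dividing the numerator and denominator of $\rho_k$ by $p_{k+1}$ and using $p_k^2\ge\nu_k$, we find $\rho_k=\rho+O(1/\nu_k)$. The constant is independent of $p_0$ and of $(c_k)$. Since $\rho(1+\mu-\bar c)=\mu/\kappa$, it follows that

$$\Phi_k-\bar c=\rho(c_{k+1}-\bar c)+O(1/\nu_k).\tag{5.3}$$

For large $p_0$, the map $(c_k)\mapsto(\Phi_k)$ therefore sends $I^{\mathbb N}$ into itself. It is continuous in the product topology, because each $\Phi_k$ depends continuously on finitely many coordinates. As $I^{\mathbb N}$ is compact and convex, the Schauder–Tychonoff theorem gives a solution of (5.2).

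Taking upper limits of absolute values in (5.3) shows $c_k\to\bar c$. By (5.1) and (3.2), $\|B_k\|/k\to\bar c(2-\bar c)$. Finally, $\rho_k\to\rho<1$ and $p_{k+1}/p_k\to1$ give R-linear convergence. ∎

The parameters $\tau=2$, $\delta=\frac14$, $\mu=\frac12$ and $\gamma_k^0=2$ from [9, Section 6] give $\gamma=4$. With $\kappa=2$ we get $\bar c=1$, and hence $\|B_k\|\sim Lk$.

For $\kappa=1$ and $\gamma>1$, the objective is $f=\frac12\|x\|^2$ and the slope is $1-\gamma^{-2}$. If the same objective is modeled with $h=f$ and $q=0$, Lemma 3.2 bounds the metric in every run. Boundedness is therefore not a property of the objective alone.

### 5.2 Least-squares problems

**Corollary 5.2.** *Let $h(x)=\frac12\|Ax-d\|^2$ with $A\ne0$, and let $L=\|A\|^2$, $\mu>0$ and $B_0=L\operatorname{Id}$. The metric is bounded in every run, for every $q=\iota_C$ with $C$ nonempty, closed, convex and semialgebraic, if and only if $A$ is injective.*

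*Proof.* If $A$ is injective, apply Lemma 3.2 to $A^TA$. Otherwise choose unit vectors with $Ae_1=0$ and $A^TAe_2=Le_2$, and a minimizer $\hat x$ of $h$. Put

$$C:=\{\hat x+ue_1+(1+v)e_2\mid v\ge u^4\}.$$

All $s^k$ and $y^k$ lie in $\operatorname{span}\{e_1,e_2\}$, so only the corresponding block of $B_k$ changes. On $C$, the function $h/L$ equals $v+\frac12v^2$ up to a constant. After division by $L$, Theorem 4.5 applies with $m=4$ and shift $\mu/L$. ∎

A particular $q$ can behave better. For $q=\lambda\|\cdot\|_1$, suppose that $|\partial_ih(x^*)|<\lambda$ off the support of a minimizer $x^*$. Then the coordinate subspace of the support is identifiable. If the corresponding columns of $A$ are independent, Theorem 4.2 bounds the metric, however large the kernel of $A$ is.

### 5.3 Smooth unconstrained problems

All unbounded examples so far use a singular $\nabla^2h$. The last one shows that strong convexity of $h$ does not suffice if only $\nabla h$ is Lipschitz. Its proof is in the Appendix.

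**Theorem 5.3.** *Let $q=0$ and $\mu=0$, and let the trial stepsize be constant with $\gamma\ge1$ and $\delta\gamma>1$. For every $\sigma\in(0,1)$ there is $h\in C^1(\mathbb R^2)$, smooth away from its minimizer $0$, such that $x\mapsto\nabla h(x)-x$ is $\sigma$-Lipschitz and some run satisfies*

$$\gamma_k=\gamma\ \text{ for all }k,\qquad x^k\to0\ \text{ linearly},\qquad\|B_k\|\asymp k.$$

*For $\gamma=1$ this is ordinary BFGS with unit steps. These steps can be made to satisfy the strong Wolfe conditions for any given constants $0<c_1<\frac12$ and $c_1<c_2<1$.*

## 6 Conclusion

The passage from convergence to a bounded metric in [9] depends on the generator having no memory. For BFGS it fails on convex semialgebraic problems, and the growth can be as fast as (1.1) permits. The implication is restored by smoothness and curvature of the linearized part along an identifiable manifold, and our examples show that neither hypothesis can simply be removed.

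We have not treated the SR1 update. We also leave open whether ordinary BFGS matrices can be unbounded along a convergent run when $q=0$ and $h$ is convex and semialgebraic with Lipschitz gradient. The function in Theorem 5.3 is not semialgebraic.

## 7 Appendix

*Proof of Theorem 5.3.* We first prescribe the gradients and then interpolate them by disjoint bumps. Interpolation of this kind is also used in [13].

Put $t:=1/\gamma\in(0,1]$. Given $B$, a current gradient $g$ and a next gradient $g^+$, a *step* consists of $s=-tB^{-1}g$, $y=g^+-g$ and the update (3.1). Steps commute with rotations and with multiplication of both gradients by a nonzero scalar. Call $(B,g)$ *aligned with value* $\lambda$ if $Bg=g\ne0$ and the other eigenvalue of $B$ is $\lambda$.

*Step 1: a cycle of two steps.* Fix a small $\varepsilon\in(0,t/4)$. Put $r:=1+\varepsilon$ and $\rho_1:=1-tr$, which is nonzero for small $\varepsilon$. Starting from an aligned pair, we may assume $B=\operatorname{diag}(1,\lambda)$ and $g=e_1$.

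Choose $g':=\rho_1(1,\varepsilon)$. Then $s=-te_1$, $y=(-tr,\rho_1\varepsilon)$, and

$$B'=\lambda e_2e_2^T+W,\qquad W:=\frac{yy^T}{t^2r}.$$

With $\eta:=1/\lambda$, we have $(B')^{-1}=(e_1e_1^T+\eta\operatorname{adj}W)/r$, which extends smoothly to $\eta=0$.

Next choose $g'':=\rho_1\rho_2(1,\xi)$, with $\rho_2$ and $\xi$ to be determined. Denote the vectors of this step by $s'$ and $y'$. It gives $B''=\lambda e_2e_2^T+R$, where

$$R=R(\eta,\rho_2,\xi):=W-\frac{g'g'^T}{\langle g',(B')^{-1}g'\rangle}+\frac{y'y'^T}{\langle y',s'\rangle}.$$

At $\eta=0$ we have $s'=-(t\rho_1/r)e_1$, and the two denominators equal $\rho_1^2/r$ and $\rho_1^2t(1-\rho_2)/r$. Hence both are positive, and $R$ is smooth, near the point $P:=(0,1-t/r,0)$. Direct computation gives

$$R_{11}(0,\rho_2,\xi)=\frac{r(1-\rho_2)}t,\qquad R_{22}(P)=\varepsilon^2\Big(\frac{\rho_1^2}{t^2r}-r+\frac{r^2}{t^2}\Big)>\varepsilon^3.$$

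For $\eta>0$, the alignment condition $B''g''=g''$ is equivalent to

$$R_{11}+\xi R_{12}=1,\qquad\xi+\eta(R_{12}+\xi R_{22}-\xi)=0.$$

This system holds at $P$. Its Jacobian there with respect to $(\rho_2,\xi)$ is triangular, with diagonal entries $-r/t$ and $1$. The implicit function theorem gives solutions for all small $\eta$, and they tend to $P$ as $\eta\to0$.

The new aligned pair has value $\operatorname{tr}B''-1=\lambda+\operatorname{tr}R-1$. For all $\lambda$ above some $\lambda_0\ge1$, this is at least $\lambda+\varepsilon^3$.

In the first step, $y-s=\varepsilon(-t,\rho_1)$ and $\|s\|_B=\|s\|$. In the second, $y'-s'\to(0,-\rho_1\varepsilon)$ and $\|s'\|_{B'}^2/\|s'\|^2\to r$ as $\eta\to0$. After increasing $\lambda_0$, both steps therefore satisfy

$$\|y-s\|\le2\varepsilon\|g\|,\qquad0<\|g^+\|\le(1-t+2\varepsilon)\|g\|,\qquad\|s\|_B\ge\|s\|.\tag{7.1}$$

Repeating the cycle yields sequences $g^k,s^k,y^k,B_k$ that obey (7.1). Since $B'\succeq\lambda e_2e_2^T$, they satisfy $\|B_k\|\ge\varepsilon^3k/2$.

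*Step 2: interpolation.* Set $x^k:=-\sum_{j\ge k}s^j$. Since $g^k=-\sum_{j\ge k}y^j$, (7.1) gives $\|g^k-x^k\|\le(4\varepsilon/t)\|g^k\|$. For small $\varepsilon$ it follows that

$$0<\|x^{k+1}\|\le(1-t/4)\|x^k\|,\qquad\|g^k-x^k\|\le(8\varepsilon/t)\|x^k\|.$$

The closed balls with centers $x^k$ and radii $t\|x^k\|/10$ are thus disjoint. Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Define $h:=\frac12\|\cdot\|^2+S$, where

$$S(x):=\sum_k\langle g^k-x^k,x-x^k\rangle\,\chi\Big(\frac{10(x-x^k)}{t\|x^k\|}\Big).$$

Away from the origin, $S$ is smooth and $\|D^jS(x)\|\le C\varepsilon\|x\|^{2-j}$ for $j=0,1,2$, with $C$ depending only on $t$ and $\chi$. Hence $S$ is $C^1$, $\nabla S(0)=0$, and $\nabla S$ is $C\varepsilon$-Lipschitz. Also $\nabla h(x^k)=g^k$.

Choose $\varepsilon$ with $C\varepsilon\le\min\{\sigma,\delta\gamma-1\}$. The model error of $s^k$ is then at most

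$$\frac{1+C\varepsilon}2\|s^k\|^2\le\frac{\delta\gamma}2\|s^k\|_{B_k}^2.$$

So every first trial is accepted, and the constructed sequence is a run of Algorithm 1. Together with (1.1), this gives $\|B_k\|\asymp k$.

If $t=1$, then (7.1) gives $\|g^{k+1}\|\le2\varepsilon\|g^k\|$ and $\|s^k+g^k\|\le4\varepsilon\|g^k\|$. Therefore

$$|\langle g^{k+1},s^k\rangle|=O(\varepsilon)|\langle g^k,s^k\rangle|,\qquad h(x^{k+1})-h(x^k)=\big(\tfrac12+O(\varepsilon)\big)\langle g^k,s^k\rangle.$$

For small $\varepsilon$, these imply the strong Wolfe conditions. ∎

## References

[1] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[2] R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.

[3] A. R. Conn, N. I. M. Gould, Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

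[4] Y. Diouane, M. L. Habiboullah, D. Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. Preprint, 2024.

[5] D. Drusvyatskiy, A. S. Lewis. Optimality, identifiability, and sensitivity. *Math. Program.* 147, 2014.

[6] R. Fletcher. A new approach to variable metric algorithms. *Comput. J.* 13, 1970.

[7] R. Ge, M. J. D. Powell. The convergence of variable metric matrices in unconstrained optimization. *Math. Program.* 27, 1983.

[8] A. Griewank. The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients. *Math. Program.* 50, 1991.

[9] X. Jia. General proximal quasi-Newton methods based on model functions for nonsmooth nonconvex problems. arXiv:2507.18363, 2025.

[10] G. Leconte, D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. Preprint, 2023.

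[11] A. S. Lewis, M. L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* 141, 2013.

[12] J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* 27, 2017.

[13] B. Liu, C. Li, Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[14] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proc. 9, 1976.

[15] M. J. D. Powell. On the global convergence of trust region algorithms for unconstrained minimization. *Math. Program.* 29, 1984.

[16] R. Tapia. On secant updates for use in general constrained optimization. *Math. Comp.* 51, 1988.
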